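# Learning Minimal Latent Directed Information Polytrees with the Optimal Sample Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*—A minimal latent directed information tree or polytree is known to be determined by the pairwise discrepancies of its observed processes. We determine how many samples the recovery takes. Suppose that $m$ processes over $q$ letters are observed, that the dynamics have arbitrary memory, and that the dependences defining the discrepancy have strength at least $\varepsilon$. For every fixed $q\ge2$ and small fixed $\varepsilon$, the minimax number of samples is $m^{\log_2q-1/2}$ up to logarithmic factors. For $q\ge3$ our bounds also match in $\varepsilon$. The algorithm runs in polynomial time and reads only the first $\lceil\log_2m\rceil+3$ letters of each process. Estimating the discrepancies one pair at a time provably costs a further factor $\sqrt m$.**

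## I. Introduction

A directed information graph has one node for each random process of a system. Its arrows record whose past is needed to generate whose future [3]. When some processes are not recorded, a learner must infer how many are missing and how they are connected.

Latent trees of random variables have been studied extensively. They can be assembled from short distances alone [4], internal nodes may be observed [5], and averaging over many leaves can reduce the number of samples [6]. Sepehr and Materassi give degree conditions for recovering latent polytrees of linear dynamic systems [7] and of random variables [8]. Latent vector autoregressive networks are treated in [9].

For processes with general dynamics, the closest work is that of Etesami, Kiyavash and Coleman. In [1, Theorems 4.2 and 5.2] they recover a minimal latent rooted tree from its discrepancy matrix. An entry of this matrix records how long one observed process stays independent of another. In [2] they extend the result to polytrees and analyze the empirical mutual information as an estimator of the entries. With $m$ observed processes, an entry can be as large as $m-1$, so this estimator may have to work on exponentially many words.

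Our purpose is to replace these recovery theorems by one with the optimal number of samples. Let $q$ be the size of the observed alphabet, let $\alpha=\log_2q$, and let $\varepsilon$ be the margin of dependence in total variation (Assumption 2). The relevant quantity is

$$N^*=\frac{m^{\alpha-1/2}}{\varepsilon}+\frac{m^{\alpha-1}}{\varepsilon^2}. \tag{1}$$

The contributions are the following.

1. For $q\ge3$, every minimal latent polytree is recovered in polynomial time from $N^*$ samples, up to logarithmic factors. For $q=2$ the bound is $\sqrt m$ times a polynomial in $\log m$ and $1/\varepsilon$ (Theorem 5.6). The hidden alphabets, the memory and the time dependence of the dynamics are unrestricted.
2. Every method needs $\Omega(N^*)$ samples, even for rooted trees with binary hidden processes (Theorem 6.2). Thus the exponent $\alpha-1/2$ is exact for every alphabet.
3. Estimating a discrepancy from its own pair of processes needs $\Omega(m^\alpha/\varepsilon^2)$ samples, even in balanced trees. No choice of pairwise estimator therefore makes the approach of [1], [2] optimal.

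The gain comes from testing many pairs at once. The delays that define the discrepancy also force different observed processes to begin with independent letters, so their sampling errors average out.

We borrow several tools. Local reconstruction and averaging over leaves are in the spirit of [4], [6]. Collision tests of independence, the splitting of likely symbols, and the masking of rare symbols by frequent ones come from distribution testing [10], [11]. Our two statistics are versions of the Hilbert–Schmidt criterion [12] and of kernel canonical correlation [13]. Lemma 5.4 adapts the leverage argument of [14]. The lower bound uses the second moment method, as for spiked matrices [15].

Section II fixes notation and Section III describes the model. Section IV reduces recovery to tests between groups of processes, and Section V constructs these tests. Section VI proves the lower bounds.

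## II. Notations

Each node $v$ carries a process $\mathbf X_v=(X_{v,1},\dots,X_{v,n})$, and $X_v^t$ denotes its first $t$ letters. For a set $J$ of nodes, causal conditioning is written

$$P_{\mathbf X_v\|\mathbf X_J}=\prod_{t=1}^nP_{X_{v,t}\mid X_v^{t-1},X_J^{t-1}}.$$

The set $O$ of observed nodes has size $m\ge2$. Observed letters lie in an alphabet of fixed size $q\ge2$, and hidden letters lie in arbitrary standard Borel spaces. A *sample* is an independent realization of all observed processes, starting at time 1. We put $D=\lceil\log_2m\rceil$ and assume $n\ge D+3$.

We write $x\lesssim y$ if $x\le C(\log_2m)^Cy$ for a constant $C$ depending only on $q$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order.

We use two inequalities of Tropp [16]. If $Z_i$ are independent, centered, symmetric $p\times p$ matrices with $\|Z_i\|\le R$, then

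$$\Pr\Big(\lambda_{\max}\big(\textstyle\sum_iZ_i\big)\ge y\Big)\le p\exp\Big(\dfrac{-y^2/2}{\|\sum_i\mathbb EZ_i^2\|+Ry/3}\Big). \tag{2}$$

If $B_i$ are fixed $p_1\times p_2$ matrices with $\|\sum_iB_iB_i^\top\|\le t$ and $\|\sum_iB_i^\top B_i\|\le t$, and $\sigma_i$ are independent uniform signs, then

$$\Pr\Big(\big\|\textstyle\sum_i\sigma_iB_i\big\|\ge y\Big)\le(p_1+p_2)e^{-y^2/(2t)}. \tag{3}$$

## III. Generative Models & Minimal Latent Polytrees

*Definition 3.1:* A *polytree* $T=(V,\overrightarrow E)$ is a tree with oriented edges. It is *minimal* for $O\subseteq V$ if every hidden node has at least two children.

This is the degree condition of [2], and it covers the minimal rooted trees of [1]. Counting edges gives $|V|<2m$.

*Assumption 1:* The joint law is $\prod_{v\in V}P_{\mathbf X_v\|\mathbf X_{\mathrm{pa}(v)}}$, where $\mathrm{pa}(v)$ is the parent set of $v$ in a minimal polytree $T$.

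Equivalently, there are independent noise variables $\xi_{v,t}$ such that $X_{v,t}$ is a function of $X_{\mathrm{pa}(v)}^{t-1}$ and $\xi_{v,1},\dots,\xi_{v,t}$.

Let $d(u,v)$ be the length of the directed path from $u$ to $v$, or $\infty$ if there is none. Every node counts as its own ancestor. Suppose that $a\ne b$ have a common ancestor $w$. The directed paths from $w$ to $a$ and $b$ part at a node $g$ of the path between $a$ and $b$. All edges of that path point away from $g$, so $g$ does not depend on $w$. We call $g$ the *nearest common ancestor* and set $\gamma(a,b)=d(g,a)$.

*Lemma 3.2:* Under Assumption 1, the following hold.

1. The families $(X_a^s)_{a\in A}$ and $(X_b^t)_{b\in B}$ are independent unless $d(w,a)<s$ and $d(w,b)<t$ for some $w\in V$, $a\in A$ and $b\in B$. In particular, $X_a^{\gamma(a,b)}$ is independent of $\mathbf X_b$.
2. Let $g$ be the nearest common ancestor of $a$ and $b$. Then $X_a^{\gamma(a,b)}$ is independent of $\xi_{g,1}$. Moreover, $X_a^{\gamma(a,b)+1}$ and $X_b^{\gamma(b,a)+1}$ are independent given $\xi_{g,1}$.

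*Proof:* By induction on $t$, the word $X_v^t$ is a function of the $\xi_{w,s}$ with $s+d(w,v)\le t$. A common ancestor $w$ of $a$ and $b$ satisfies $d(w,a)=d(w,g)+\gamma(a,b)$. Hence the two families in the first claim use disjoint sets of noise variables. In the second claim, the shorter word does not use $\xi_{g,1}$, and the two longer words share no other noise variable. ∎

*Assumption 2:* Whenever distinct $a,b\in O$ have a common ancestor and $\gamma(a,b),\gamma(b,a)\le D+2$, the joint law of $X_a^{\gamma(a,b)+1}$ and $X_b^{\gamma(b,a)+1}$ is at total variation distance at least $\varepsilon$ from the product of its marginals.

For these pairs, dependence begins as early as the graph allows, and $\gamma$ is the directed measure of [1] up to the order of its arguments. With finite alphabets of size at least two, almost every choice of conditional distributions satisfies Assumption 2 for some $\varepsilon>0$. Indeed, independence of the two words is a polynomial condition, and it fails when a random bit of $g$ is copied along both paths. Some assumption of this kind is unavoidable.

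*Example 1:* Take a rooted tree whose observed nodes are its leaves, and merge all hidden processes into one vector-valued process. The result is a star that satisfies Assumption 1 and has the same observed law.

## IV. Recovery of Latent Polytrees

We examine a hidden node through a group of its observed descendants, all at the same distance from it.

*Definition 4.1:* A *binary subtree* at an observed node is that node alone. A binary subtree at a hidden node consists of the node together with binary subtrees at two of its children. A *probe* of depth $e\le D$ is a pair $(A,\ell)$, where $A$ is the set of leaves at depth $e$ of a binary subtree, and

$$|A|\ge\frac{2^e}{2D+2},\qquad e+1\le\ell\le e+3. \tag{4}$$

Its *windows* are the words $X_a^\ell$, $a\in A$.

*Lemma 4.2:* Every binary subtree has a depth $e\le D$ with at least $2^e/(2D+2)$ leaves.

*Proof:* The sum of $2^{-\mathrm{depth}}$ over the leaves equals 1. There are at most $m$ leaves, so those deeper than $D$ contribute at most $1/2$. One of the remaining $D+1$ depths contributes at least $1/(2D+2)$. ∎

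*Definition 4.3:* Two probes $(A,\ell)$ and $(B,\ell')$ are *separated* if no $w\in V$, $a\in A$ and $b\in B$ satisfy $d(w,a)<\ell$ and $d(w,b)<\ell'$. They are *linked* if $A\cap B=\emptyset$ and all pairs $(a,b)\in A\times B$ have the same nearest common ancestor, with $\gamma(a,b)=\ell-1$ and $\gamma(b,a)=\ell'-1$.

A test is *correct* if it answers yes for linked probes and no for separated probes. For other pairs, either answer counts as correct.

*Theorem 4.4:* There is a deterministic polynomial-time algorithm that recovers any minimal polytree $T$, up to the names of its hidden nodes, from at most $24m^2$ correct tests. As long as the answers are correct, the pairs of probes that it tests depend only on $T$.

*Proof:* The algorithm keeps a set $V_0$ of recovered nodes, initially $O$. Each hidden node of $V_0$ has two *designated* children that were recovered before it. Following designated children gives a binary subtree at each $c\in V_0$. Let $e_c$ be the least depth supplied by Lemma 4.2, and let $A_c$ be the set of leaves at that depth.

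For $u\in V_0$ and $i\in\{0,1\}$, define the probes of $(u,i)$ as follows. If $u$ is observed, the only probe is $(\{u\},i+1)$. If $u$ is hidden, there is a probe $(A_c,e_c+i+2)$ for each designated child $c$. In both cases $\ell-1=d(u,a)+i$ for every member $a$.

The query $(u,i;v,j)$ tests each probe of $(u,i)$ against each probe of $(v,j)$. It returns yes if all these tests do.

Let $u\ne v$ lie in $V_0$. If one is a designated child of the other, their relation is known. Otherwise ask $(u,0;v,1)$ and $(u,1;v,0)$, and if both return no, ask $(u,1;v,1)$. We claim that these queries detect, respectively, the arrow $u\to v$, the arrow $v\to u$, and a common parent.

Suppose the relation holds, and let $g$ be $u$, $v$ or the common parent, respectively. No designated child of $u$ or $v$ lies on the path between $u$ and $v$. So every tested pair is linked through $g$, and the query returns yes.

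Suppose the relation fails. Then no node $g$ has $d(g,u)\le i$ and $d(g,v)\le j$. If $u$ is hidden, choose a probe whose designated child is off the path between $u$ and $v$, and do the same for $v$. For members $a,b$ of the chosen probes, the path from $a$ to $b$ passes through $u$ and then $v$. Its outer segments point toward $a$ and $b$. A nearest common ancestor of $a$ and $b$ must therefore lie between $u$ and $v$, endpoints included. It cannot be within distance $d(u,a)+i$ of $a$ and also within distance $d(v,b)+j$ of $b$. Hence the chosen probes are separated, and the query returns no. This proves the claim.

Two nodes of a polytree have at most one common parent. If two nodes of $V_0$ have a common parent and no node of $V_0$ points to both, this parent is a new hidden node. Add it, designate these two children, and query the new pairs. Ties are broken by a fixed rule.

If $V_0\ne V$, acyclicity gives a node outside $V_0$ all of whose children are in $V_0$. It has at least two children, so the algorithm can continue. It therefore ends with $V_0=V$ and with all arrows known. There are fewer than $2m^2$ pairs, and each takes at most 12 tests. The result of every query is determined by $T$, which gives the last assertion. ∎

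## V. Pooled Tests for Latent Directed Information Polytrees

Fix a probe $(A,\ell)$ of depth $e$, and call $X_a^e$ the *key* of $a$. We first spread out keys that have a likely prefix.

From a batch of $M$ samples, compute the empirical frequency $\hat p_a$ of every prefix. For each word $x$ of length $e$, set

$$s_a(x)=1+\Big\lfloor\max_{1\le j\le e}q^j\hat p_a(x^j)\Big\rfloor,$$

with $s_a=1$ if $e=0$. In every later sample, give each $a\in A$ an independent uniform label in $\{1,\dots,s_a(X_a^e)\}$. Let $K_a$ be the labeled key and $Y_a$ the labeled window.

Since $\sum_xs_a(x)\le(e+1)q^e$, the variable $Y_a$ takes at most $p_A=(e+1)q^{e+3}$ values. Labeling does not change the distance in Assumption 2. Let $\Phi_A$ be the vector of indicators $1\{Y_a=y\}$, indexed by the pairs $(a,y)$.

For $0\le h\le e$, a *cluster of height $h$* is the set of members of $A$ below one node at depth $e-h$ of the binary subtree. It has at most $2^h$ members. Put $\pi_j=q^{-j}+1/M$.

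*Lemma 5.1:* With probability at least $0.99$ over the batch, for all $a\in A$, all keys $x$ and all $0\le j\le e$,

$$\Pr(X_a^j=x^j)/s_a(x)\lesssim\pi_j. \tag{5}$$

In that case, for every cluster $\mathcal C$ of height $h$ and all labeled keys $y_a$,

$$\mathbb E\Big(\sum_{a\in\mathcal C}1\{K_a=y_a\}\Big)^2\lesssim2^h\pi_e\,(1+2^h/M). \tag{6}$$

*Proof:* There are polynomially many prefixes. Let $L$ be a sufficiently large multiple of $\log_2m$. By the Chernoff and union bounds, with probability at least $0.99$ every prefix of probability at least $L/M$ has empirical frequency at least half its probability. The left side of (5) is then at most $\max(L/M,2q^{-j})$.

Taking $j=e$ gives $\Pr(K_a=y_a)\lesssim\pi_e$. Let $a\ne a'$ and $j=\gamma(a,a')$. By Lemma 3.2, $X_a^j$ is independent of $K_{a'}$. Hence

$$\Pr(K_a=y_a,\ K_{a'}=y_{a'})\lesssim\pi_j\pi_e.$$

For each $a'$, at most $2^{j-1}$ members $a$ have $\gamma(a,a')=j$. Summing over $a'$ and $j\le h$, and using $2^jq^{-j}\le1$, gives (6). ∎

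Below we label the two probes independently and condition on (5) for both.

*Lemma 5.2:* For $q\ge3$ there is a polynomial-time test that uses $\lesssim N^*$ samples and is correct with probability at least $0.9$.

*Proof:* Take $M$ to be $N^*$ times a sufficiently large polylogarithmic factor. Since $\alpha>3/2$, we have $M\ge m$. Let the probes have depths $e$ and $e'$. From two samples $x,x'$ form the vector

$$\Psi=\Phi_A(x)\otimes\big(\Phi_B(x)-\Phi_B(x')\big).$$

Its mean $c$ lists the differences $P_{Y_a,Y_b}-P_{Y_a}P_{Y_b}$ for all $(a,b)\in A\times B$. For separated probes, $c=0$. For linked probes, Assumption 2, the Cauchy–Schwarz inequality and (4) give

$$\|c\|^2\ge\mu:=\frac{4\varepsilon^2|A||B|}{p_Ap_B}\gtrsim\varepsilon^2(2/q)^{e+e'}. \tag{7}$$

Let $U$ be the inner product of two independent averages of $M$ copies of $\Psi$. The test answers yes if $U\ge\mu/2$. Writing $\Gamma$ for the covariance of $\Psi$ and $\nu=\|\Gamma\|_F/M$, we have

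$$\mathbb EU=\|c\|^2,\qquad\operatorname{Var}U=\frac{2c^\top\Gamma c}{M}+\frac{\|\Gamma\|_F^2}{M^2}\le2\|c\|^2\nu+\nu^2. \tag{8}$$

For two independent samples, let $\kappa_A$ count the members of $A$ whose labeled keys agree. The inner product of their vectors $\Phi_A$ lies in $[0,\kappa_A]$. In both the linked and the separated case, Lemma 3.2 shows that the keys of $A$ are jointly independent of those of $B$. For an independent copy $\tilde\Psi$, it follows that

$$\|\Gamma\|_F^2\le\|\mathbb E\Psi\Psi^\top\|_F^2=\mathbb E\langle\Psi,\tilde\Psi\rangle^2\le16\,\mathbb E\kappa_A^2\,\mathbb E\kappa_B^2.$$

By (6) with $h=e$, we have $\mathbb E\kappa_A^2\lesssim2^e\pi_e$. Moreover,

$$(q/2)^{2e}\,2^e\pi_e=(q/2)^e+(q^2/2)^e/M\lesssim m^{\alpha-1}+m^{2\alpha-1}/M.$$

The same bounds hold for $B$. Together with (7), they give

$$\frac\nu\mu\lesssim\frac{m^{\alpha-1}}{M\varepsilon^2}+\frac{m^{2\alpha-1}}{M^2\varepsilon^2}.$$

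Our choice of $M$ makes $\nu/\mu\le10^{-3}$. By (8) and Chebyshev's inequality, the conditional error probability is at most $0.01$. ∎

For binary processes the target is $M\approx\sqrt m$, and the factor $1+2^h/M$ in (6) is then too large. We proceed in three steps. We find one correlated pair of bounded functions, show that they lie near spaces that can be learned, and test those spaces for correlation.

*Lemma 5.3:* Let $q=2$ and let the probes be linked. There are vectors $\theta_A,\theta_B$ with $\|\theta_A\|^2,\|\theta_B\|^2\lesssim1$ such that $u_A=\langle\theta_A,\Phi_A\rangle$ and $u_B=\langle\theta_B,\Phi_B\rangle$ take values in $[-1,1]$ and have covariance at least $\varepsilon^2/4$.

*Proof:* Let $\rho=\xi_{g,1}$, where $g$ is the nearest common ancestor. Write the window of $a$ as $(W_a,Z_a)$, where $Z_a\in\{0,1\}$ is its last letter. Put

$$f_a(w,r)=\Pr(Z_a=1\mid W_a=w,\rho=r)-\Pr(Z_a=1\mid W_a=w),$$

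with value 0 at words $w$ of probability zero. Let $c_{ab}(w,w')=\mathbb E[f_a(w,\rho)f_b(w',\rho)]$. By Lemma 3.2, the joint law of the two windows minus the product of their laws is, at $(w,z,w',z')$,

$$(2z-1)(2z'-1)\Pr(W_a=w)\Pr(W_b=w')\,c_{ab}(w,w').$$

Assumption 2 thus reads $2\,\mathbb E|c_{ab}(W_a,W_b)|\ge\varepsilon$. The same formula gives, for fixed $r$,

$$\operatorname{Cov}\big(Z_af_a(W_a,r),Z_bf_b(W_b,r)\big)=\mathbb E\big[f_a(W_a,r)f_b(W_b,r)c_{ab}(W_a,W_b)\big].$$

Averaging $r$ over the law of $\rho$ yields $\mathbb Ec_{ab}(W_a,W_b)^2\ge\varepsilon^2/4$. Hence, for some $r$, the function $u_A=|A|^{-1}\sum_aZ_af_a(W_a,r)$ and its analogue $u_B$ have the required covariance. The entries of the corresponding $\theta_A$ are at most $1/|A|$ in absolute value. So $\|\theta_A\|^2\le p_A/|A|\lesssim1$, and likewise for $B$. ∎

*Lemma 5.4:* Let $q=2$ and $0<\lambda\le1$. There is $M\lesssim\sqrt m\,\lambda^{-2}\log(2/\lambda)$ with the following property. With probability at least $0.99$, the span $\mathcal S_A$ of $M$ independent copies of $\Phi_A$ contains, for every $\theta$, a vector $\hat\theta$ with

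$$\mathbb E\langle\theta-\hat\theta,\Phi_A\rangle^2\le\lambda\|\theta\|^2,$$

where the expectation is over a fresh sample.

*Proof:* Write $\Phi=\Phi_A$ and $\Sigma=\mathbb E\Phi\Phi^\top$. We take $M\ge\sqrt m$ and consider the clusters of height $h=\min(e,\lceil D/2\rceil)$. There are $\lesssim\sqrt m$ of them, and $2^h\pi_h\lesssim1$.

*Step 1: conditioning.* If $h=e$, let $\mathcal H$ be the trivial $\sigma$-field. Otherwise, delete from $T$ the edge of the binary subtree that enters the top node of each cluster. This places the clusters in distinct components, each of which was joined to the rest by one incoming arrow. Let $\mathcal H$ be generated by the noise variables outside these components.

Given $\mathcal H$, the clusters are independent. Also, each $X_a^h$ is independent of $\mathcal H$. Put $F=\mathbb E[\Phi\mid\mathcal H]$ and $\Delta=\Phi-F$. By (5), the entries of $F$ are $\lesssim2^{-h}$. They sum to $|A|$, so $\|F\|^2\lesssim\sqrt m$.

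*Step 2: a bound on $\Delta^\top\Sigma\Delta$.* Let primes denote an independent copy, and let $\mathbb E'$ average over that copy. Then

$$\Delta^\top\Sigma\Delta=\mathbb E'\langle\Delta,\Delta'\rangle^2+\mathbb E'\langle\Delta,F'\rangle^2. \tag{9}$$

Fix a possible value $y$ of $\Phi$. The conditional variances of the contributions of the clusters to $\langle y,\Phi'\rangle$ add. By (6), each has expectation $\lesssim1$. Thus $\mathbb E'\langle y,\Delta'\rangle^2\lesssim\sqrt m$. Since $F$ is an average of such values $y$, the first term of (9) is always $\lesssim\sqrt m$.

Given $\mathcal H$ and $F'$, the variable $\langle\Delta,F'\rangle$ is a sum of $\lesssim\sqrt m$ independent centered terms, each $\lesssim1$ in absolute value. Hoeffding's inequality gives $\mathbb E\exp(\langle\Delta,F'\rangle^2/\Lambda)\le2$ for some $\Lambda\lesssim\sqrt m$. By the inequalities of Jensen and Markov, the second term of (9) exceeds $\Lambda\ln(4m/\lambda)$ with probability at most $\lambda/(2m)$.

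*Step 3: concentration.* Let $\zeta=(\Sigma^2+\lambda^2I)^{-1/2}\Sigma^{1/2}\Phi$, so that $\mathbb E\zeta\zeta^\top=\Sigma^2(\Sigma^2+\lambda^2I)^{-1}\preceq I$. For $x\ge0$ we have $x/(x^2+\lambda^2)\le\min(1/(2\lambda),x/\lambda^2)$. Hence

$$\|\zeta\|^2\le\frac m{2\lambda}\qquad\text{and}\qquad\|\zeta\|^2\le\frac{\|F\|^2}\lambda+\frac{2\Delta^\top\Sigma\Delta}{\lambda^2}.$$

So there is $R$, with $\sqrt m\le R\lesssim\sqrt m\,\lambda^{-2}\log(2/\lambda)$ and not depending on $M$, such that $\Pr(\|\zeta\|^2>R)\le\lambda/(2m)$.

Let $\bar\zeta=\zeta\,1\{\|\zeta\|^2\le R\}$. This truncation changes the second moment matrix by at most $1/4$ in norm. Apply (2) to $Z_i=\mathbb E\bar\zeta\bar\zeta^\top-\bar\zeta_i\bar\zeta_i^\top$, which satisfies $\mathbb EZ_i^2\preceq RI$, with $y=M/4$. For $M\ge35R\ln(100mp_A)$, with probability at least $0.99$,

$$\frac1M\sum_{i=1}^M\zeta_i\zeta_i^\top\succeq\Sigma^2(\Sigma^2+\lambda^2I)^{-1}-\frac12I. \tag{10}$$

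*Step 4: approximation.* Choose $\hat\theta\in\mathcal S_A$ so that $w=\Sigma^{1/2}(\theta-\hat\theta)$ is orthogonal to $\Sigma^{1/2}\mathcal S_A$. Evaluate (10) at the vector $(\Sigma^2+\lambda^2I)^{1/2}w$. The left side vanishes, and we obtain $\|\Sigma w\|\le\lambda\|w\|$. Therefore

$$\|w\|^2=\langle\Sigma^{1/2}w,\theta\rangle\le\sqrt\lambda\,\|w\|\,\|\theta\|.$$

Since $\|w\|^2=\mathbb E\langle\theta-\hat\theta,\Phi\rangle^2$, the claim follows. ∎

*Lemma 5.5:* For $q=2$ there is a polynomial-time test that uses $\lesssim\sqrt m\,\varepsilon^{-15}$ samples and is correct with probability at least $0.9$.

*Proof:* Put $\eta=\varepsilon^2/1000$. Choose $\lambda\gtrsim\varepsilon^4$ so that the bound of Lemma 5.3 guarantees $\lambda\|\theta_A\|^2,\lambda\|\theta_B\|^2\le\eta^2$. Form $\mathcal S_A$ and $\mathcal S_B$ as in Lemma 5.4, with a common $M$. Set

$$y=\frac{\varepsilon^2}{25},\qquad t=\frac{y^2}{2\ln(200M)},\qquad M'=\Big\lceil\frac{80M}{t\varepsilon^2}\Big\rceil.$$

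Draw $M'$ fresh pairs of samples $(x_i,x_i')$. The total number of samples is $\lesssim\sqrt m\,\varepsilon^{-15}$.

For a function $f$ of a labeled sample, let $\partial f=(f(x_i)-f(x_i'))_{i\le M'}$. Let $P_A$ be the orthogonal projector onto $\{\partial\langle\theta,\Phi_A\rangle:\theta\in\mathcal S_A\}$, and define $P_B$ likewise. Both have rank at most $M$. Let $J$ be the diagonal zero-one matrix that keeps index $i$ exactly when $(P_A)_{ii}\le t$ and $(P_B)_{ii}\le t$. It discards at most $2M/t$ indices. The test answers yes if $\|P_AJP_B\|\ge y$.

Suppose the probes are separated. Exchanging the $A$-data of $x_i$ and $x_i'$, independently with probability $1/2$ for each $i$, preserves the joint law and leaves $J$ unchanged. It turns the statistic into

$$\Big\|\sum_{i\text{ kept}}\sigma_i(P_A\mathbf e_i)(P_B\mathbf e_i)^\top\Big\|,$$

where the $\mathbf e_i$ are the standard basis vectors and the $\sigma_i$ are uniform signs. Both variance terms in (3) are at most $t$. Working in orthonormal bases of the two ranges, we get error probability at most $2Me^{-y^2/(2t)}=0.01$.

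Suppose the probes are linked. Let $u_A,u_B$ be given by Lemma 5.3, and let $\hat u_A,\hat u_B$ be their approximations from Lemma 5.4. The inner product $\langle\partial u_A,\partial u_B\rangle$ is a sum of $M'$ independent terms in $[-4,4]$, each of mean at least $\varepsilon^2/2$. By the inequalities of Chebyshev and Markov, each of the following holds with probability at least $0.99$:

$$\langle\partial u_A,\partial u_B\rangle\ge0.4\varepsilon^2M',\qquad\|\partial\hat u_A-\partial u_A\|\le15\eta\sqrt{M'},\qquad\|\partial\hat u_B-\partial u_B\|\le15\eta\sqrt{M'}.$$

Inserting $J$ lowers the inner product by at most $8M/t\le0.1\varepsilon^2M'$. Passing to the approximations lowers it by at most $(60\eta+225\eta^2)M'\le0.1\varepsilon^2M'$. The vectors $\partial\hat u_A$ and $\partial\hat u_B$ lie in the ranges of $P_A$ and $P_B$ and have norm at most $2.1\sqrt{M'}$. Hence $\|P_AJP_B\|\ge0.2\varepsilon^2/2.1^2>y$. Including Lemmas 5.1 and 5.4, the failure probabilities sum to at most $0.07$. ∎

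*Theorem 5.6:* Let Assumptions 1 and 2 hold, and let $0<\delta\le1/2$. Given $\varepsilon$ and $\delta$, an algorithm recovers $T$, up to the names of its hidden nodes, with probability at least $1-\delta$ from

$$N\lesssim\begin{cases}\big(m^{\alpha-1/2}\varepsilon^{-1}+m^{\alpha-1}\varepsilon^{-2}\big)\log(1/\delta),&q\ge3,\\ m^{1/2}\varepsilon^{-15}\log(1/\delta),&q=2\end{cases}$$

samples. It reads only the first $\lceil\log_2m\rceil+3$ letters of each observed process and runs in time polynomial in $m$ and $N$.

*Proof:* Run the algorithm of Theorem 4.4. Answer each test by a majority vote of $O(\log(m/\delta))$ independent runs of Lemma 5.2 or Lemma 5.5, so that it errs with probability at most $\delta/(24m^2)$. The same samples serve all tests. An error-free execution tests a list of at most $24m^2$ pairs that is fixed by $T$, so a union bound over this list completes the proof. ∎

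## VI. Lower Bounds for Latent Directed Information Trees

Let $m\ge8$ and $0<\varepsilon\le1/256$, and fix the number $N$ of samples. Put

$$k=\lfloor\log_2m\rfloor,\qquad Q=q^{k-2}\ge m^\alpha/q^3,\qquad\beta=8\sqrt\varepsilon\le1/2.$$

Consider a rooted tree with $m$ observed leaves, all at depth $k$. Nodes of height 1 have between two and four children, and higher nodes have two. There are four subtrees of height $k-2$. The tree $T_0$ pairs them as $\{1,2\},\{3,4\}$, and the tree $T_1$ pairs them as $\{1,3\},\{2,4\}$.

Every hidden node starts with an independent uniform sign. Afterwards the root emits independent signs, and every other hidden node repeats the previous letter of its parent. At time $j+1$, a leaf $a$ therefore has access to the initial sign $\rho_a^{(j)}$ of its ancestor of height $j$.

Name two observed letters $+1$ and $-1$, and call the $Q$ words of length $k-2$ *addresses*. Each leaf has two tables, which stay fixed across samples. The table $S_a$ assigns a sign to each address. The table $H_a$ assigns an address to each index in $\{1,\dots,2N\}$. Using private randomness, the leaf emits the following.

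- Letter 1 is a uniform sign.
- If letter 1 is $+1$, letter $j+1$ is a sign of mean $\rho_a^{(j)}/2$ for $1\le j\le k-2$, and letter $k$ is a uniform sign.
- If letter 1 is $-1$, letters $2,\dots,k-1$ form an address $x$, and an unrecorded fair coin selects one of two modes. In the *light* mode, $x$ is uniform and letter $k$ is a sign of mean $\beta S_a(x)\rho_a^{(k-1)}$. In the *heavy* mode, $x$ is the entry of $H_a$ at a uniform index and letter $k$ is a uniform sign.
- Letter $k+1$ is a sign of mean $\rho_a^{(k)}/2$. Later letters are independent and uniform.

Assumption 1 holds for all tables. To check Assumption 2, take two leaves whose nearest common ancestor has height $j$. Apply to each window the function

$$1\{X_{a,1}=1\}X_{a,j+1},\qquad1\{X_{a,1}=-1\}S_a(x)X_{a,k},\qquad\text{or}\qquad X_{a,k+1},$$

according as $j\le k-2$, $j=k-1$ or $j=k$. The covariances are $1/16$, $\beta^2/16$ and $1/4$. The functions are bounded by 1, so the total variation distance is at least $\beta^2/32=2\varepsilon$.

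We now draw all table entries independently and uniformly. Let $\mathcal D_a$ consist of the first letters and addresses of leaf $a$ in the $N$ samples. Set $\omega_{a,i}=S_a(x)$ if sample $i$ of $a$ is light with address $x$, and $\omega_{a,i}=0$ otherwise.

*Lemma 6.1:* For $I\subseteq\{1,\dots,N\}$, let $c_I=\mathbb E[\prod_{i\in I}\omega_{a,i}\mid\mathcal D_a]$. Then $c_I=0$ if $|I|$ is odd. If $|I|=2r$, then

$$\mathbb Ec_I^2\le(2r-1)!!\,\Big(\frac{\min(1,4N/Q)}Q\Big)^r.$$

*Proof:* Let $\mathcal E$ be the event that all samples in $I$ have addresses and each address occurs an even number of times among them. Let $\mathcal L$ be the event that they are all light. Averaging over $S_a$ gives $c_I=1_{\mathcal E}\Pr(\mathcal L\mid\mathcal D_a)$, which vanishes for odd $|I|$. For $|I|=2r$, a union bound over pairings gives

$$\mathbb Ec_I=\Pr(\mathcal E\cap\mathcal L)\le(2r-1)!!\,Q^{-r}.$$

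As $0\le c_I\le1$, it remains to prove $c_I\le(4N/Q)^r$. Fix a value of $\mathcal D_a$ in $\mathcal E$, and split $I$ into $r$ pairs with equal addresses. Condition on all first letters, and on the addresses, modes and indices outside $I$. The events "all of $I$ is light" and "all of $I$ is heavy" are then equally likely.

Under the first event, the given addresses on $I$ have probability $Q^{-2r}$. Under the second, treat the pairs in turn. The first member picks an unused index with probability at least $1/2$. The second picks the same index with probability $1/(2N)$. The table $H_a$ has the required entry there with probability $1/Q$. So the given addresses have probability at least $(4NQ)^{-r}$.

By Bayes' rule, the posterior probability of $\mathcal L$ is at most $(4N/Q)^r$. Averaging over the modes and indices outside $I$ finishes the proof. ∎

*Theorem 6.2:* Let $q\ge2$, $m\ge8$ and $0<\varepsilon\le1/256$. Consider procedures that succeed with probability at least $2/3$ on every model that satisfies Assumptions 1 and 2, has a rooted tree, and has binary hidden processes. There is $c>0$, depending only on $q$, such that the following hold for every $n$.

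1. Recovering the tree requires $N\ge c\,(m^{\alpha-1/2}/\varepsilon+m^{\alpha-1}/\varepsilon^2)$.
2. Determining $\gamma(a,b)$ from the samples of $\mathbf X_a$ and $\mathbf X_b$ alone requires $N\ge c\,m^\alpha/\varepsilon^2$.
3. The tree cannot be recovered from the first $\lfloor\log_2m\rfloor-1$ letters, however many samples are given.

*Proof:* Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the $N$ samples under $T_0$ and $T_1$, averaged over the tables. Success requires them to be at total variation distance at least $1/3$.

Let $z_{a,i}$ be letter $k$ of leaf $a$ in sample $i$, and let $\mathcal D$ be all remaining data. The law of $\mathcal D$ is the same for both trees, which proves the third claim.

Let $\mathbb P_*$ give $\mathcal D$ this law and make the $z_{a,i}$ independent uniform signs. For either tree, the likelihood ratio with respect to $\mathbb P_*$ is

$$\mathrm{LR}(\mathcal D,z)=\mathbb E\Big[\prod_{a,i}\big(1+\beta z_{a,i}\,\rho_{a,i}^{(k-1)}\omega_{a,i}\big)\ \Big|\ \mathcal D\Big].$$

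The signs at height $k-1$ are independent of $(\mathcal D,\omega)$. Given $\mathcal D$, the vectors $\omega_a$ are independent, and the law of $\omega_a$ depends only on $\mathcal D_a$. The $\mathcal D_a$ are independent and identically distributed.

Write $\mathrm{LR}^2$ using two conditionally independent copies of $(\rho,\omega)$, and average over $z$. This gives

$$\mathbb E_*\mathrm{LR}^2=\mathbb E\big[G(\sigma)^{m_1}\big]\,\mathbb E\big[G(\sigma)^{m_2}\big],\qquad G(\sigma)=\sum_I\beta^{2|I|}\,\mathbb E[c_I^2]\prod_{i\in I}\sigma_i.$$

Here $m_1$ and $m_2$ count the leaves below the two nodes of height $k-1$. The vector $\sigma$ is the entrywise product of the two copies of one such node's signs, so it is uniform on $\{\pm1\}^N$.

Put $\tau=\beta^4\min(1,4N/Q)/Q$ and $Z=\sum_i\sigma_i$. The multilinear expansion of $e^{\tau Z^2/2}$ has nonnegative coefficients. For $|I|=2r$, the coefficient of $\prod_{i\in I}\sigma_i$ is at least

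$$\frac{(\tau/2)^r(2r)!}{r!}=(2r-1)!!\,\tau^r.$$

By Lemma 6.1, these coefficients dominate those of $G$, which are also nonnegative. The mean of a power is increasing in such coefficients. Thus, when $mN\tau<1$,

$$\mathbb EG(\sigma)^{m_j}\le\mathbb Ee^{m\tau Z^2/2}\le(1-mN\tau)^{-1/2}.$$

The last step follows by writing $e^{xZ^2/2}$ as the average of $e^{\sqrt x\,Zg}$ over a standard normal $g$ and using $\cosh y\le e^{y^2/2}$.

If $mN\tau\le1/17$, then $\mathbb E_*\mathrm{LR}^2\le17/16$. Both $\mathbb P_0$ and $\mathbb P_1$ are then within $1/8$ of $\mathbb P_*$ in total variation, and success is impossible. Hence $mN\tau>1/17$, which implies both

$$N>\frac Q{17m\beta^4}\qquad\text{and}\qquad N>\frac Q{\sqrt{68m}\,\beta^2}.$$

Substituting $\beta^2=64\varepsilon$ and $Q\ge m^\alpha/q^3$ proves the first claim.

For the second claim, take $a$ in subtree 1 and $b$ in subtree 2. Then $\gamma(a,b)$ equals $k-1$ in $T_0$ and $k$ in $T_1$. The same calculation for these two leaves alone has 2 in place of $m$, and it gives $N>Q/(34\beta^4)$. ∎

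The bounds persist if the joint law must be positive, as in [1]. One mixes every conditional distribution with a sufficiently small amount of uniform noise. The margin $2\varepsilon$ and the gap between $1/4$ and $1/3$ absorb the change.

## VII. Conclusion and Future Work

Theorems 5.6 and 6.2 show that, at a fixed margin, a minimal latent directed information polytree takes $m^{\log_2q-1/2}$ samples to learn, up to logarithmic factors. For $q\ge3$ they identify the full minimax rate (1) up to such factors. They also determine the necessary length of each record, $\log_2m$, up to an additive constant. The optimal rate is reached by pooling pairs of processes, and it cannot be reached by estimating each discrepancy from its own pair.

For binary processes our bounds match in $m$ but not in $\varepsilon$, and we do not know whether (1) is attained there. The logarithmic factors are not optimized. Finally, Assumption 2 excludes arrows whose first effect is delayed by several steps, which the exact-law results of [1], [2] allow. The optimal rate for such delays remains open.
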